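\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Efficient Learning of Fermionic Magic States with Blocks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a polynomial-time algorithm for learning products of disjoint-branch fermionic blocks after an unknown Gaussian evolution, with no restriction on the number of particles per block. On $m$ modes, it reaches infidelity $\eps$ with probability $1-\delta$ from $O(m^6\eps^{-1}\log(2m/\delta))$ copies, using adaptive single-copy Gaussian measurements. The evolution need not conserve particle number, and the branch weights may be arbitrarily small or degenerate. Earlier efficient algorithms that use only copies of the state require a constant bound $r$ on the particles per block. Heo, Shin, and Oh use $m^{O(r)}\eps^{-2}$ copies, and the best subsequent bound is $\wt O_r(m^7/\eps)$. We remove the dependence on $r$ and also improve the copy bound for every fixed $r$. The algorithm finds the hidden mode structure from the variances of quadratic observables, which involve only four-point correlations. It then measures the few high-order coherences that complete the description of the state.
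\end{abstract}

\maketitle

\section{Introduction}

Tomography of a general state of $m$ fermionic modes requires exponentially many copies~\cite{haah}. Efficient algorithms are known for Gaussian states~\cite{aaronson,bittel} and for states prepared with logarithmically many non-Gaussian gates~\cite{mele}. The states used in Fermion Sampling~\cite{oszmaniec} lie outside both classes. They are obtained by mixing an extensive number of non-Gaussian blocks with a Gaussian unitary.

Heo, Shin, and Oh~\cite{heo} showed that such states can be learned when each block is a superposition of Fock states, called branches, that have equal particle number and occupy disjoint sets of modes. If the unitary conserves particle number and each block has at most $r$ particles, their algorithm uses $m^{O(r)}\eps^{-2}\log(mr/\delta)$ copies and arithmetic operations. It estimates all particle reduced density matrices (RDMs) up to order $r$, and they prove that RDMs of lower order do not determine the state.

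Amidi, Asadian, and Moosavian~\cite{amidi} treat general Gaussian unitaries. For fixed $r$, they obtain an efficient learner with $\wt O_r(m^7/\eps)$ copies. They also remove the bound on $r$, at optimal cost, in a stronger access model: the learner may measure the input before the evolution and send chosen Fock states through the unknown circuit. These results leave open whether copies of the state alone permit efficient learning when the blocks are large.

Here we show that they do. Our algorithm learns the entire family from $\wt O(m^6/\eps)$ copies in polynomial time, with all constants independent of the block sizes. A single block may contain as many as $m/2$ particles. This is consistent with the RDM-order lower bound of Ref.~\cite{heo}. High-order correlations are necessary, but once a suitable mode basis is known, only $O(m^2)$ of them have to be measured.

Our approach uses the variance of quadratic observables, viewed as a quadratic form. A spectral filter applied to this form keeps only observables that preserve a hidden decomposition of the modes into small groups of branches. We recover that decomposition by a random contraction followed by an eigenvector iteration. To obtain a cost linear in $1/\eps$, we first sort the modes by occupation and estimate each part of the form at its own scale.

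Several ingredients have earlier sources. We follow Ref.~\cite{heo} in placing thresholds away from an estimated spectrum and in weighting mode errors by occupation. Ref.~\cite{amidi} extracts four-mode blocks from a spectral subspace of the quartic moments, and its reference-assisted learner measures branch coherences in a fitted basis. Operators of zero variance were used by Qi and Ranard to recover Hamiltonians~\cite{qi}. Gaussian contractions are a standard tool in robust tensor decomposition~\cite{ma,schramm}. Remeasuring in an estimated eigenbasis comes from adaptive tomography~\cite{mahler,chen}, and our coherence measurement is the usual one for Greenberger--Horne--Zeilinger states~\cite{flammia}.

Sec.~\ref{sec:setup} states the result, and Sec.~\ref{sec:overview} outlines the algorithm. Secs.~\ref{sec:modes} and~\ref{sec:blocks} prove the guarantee. The appendices collect standard facts and analyze the measurements.

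\section{Problem setup and main result}\label{sec:setup}

\subsection{Fermionic modes and state family}

Consider $m$ modes with annihilation operators $\hat c_j$ and Majorana operators $\gamma_1,\dots,\gamma_{2m}$. For $u\in\mathbb C^{2m}$, put $\gamma(u):=2^{-1/2}\sum_ju_j\gamma_j$, so that $\gamma(u)^\dagger=\gamma(\bar u)$ and $\{\gamma(u)^\dagger,\gamma(v)\}=u^\dagger v$. A Gaussian unitary $\hat O$ satisfies $\hat O\gamma(u)\hat O^\dagger=\gamma(Ou)$ for a real orthogonal matrix $O$.

Let $I_0$ and $I_{b,l}$ be mutually disjoint sets of modes, with $|I_{b,l}|=p_b\ge2$ for $l=1,\dots,s_b$ and $s_b\ge2$. The family $\mathcal F_m$ consists of the states
\begin{equation}\label{eq:family}
\ket\Psi=\hat O\,\hat c^\dagger_{I_0}\prod_b\Big(\sum_{l=1}^{s_b}\omega_{b,l}\,\hat c^\dagger_{I_{b,l}}\Big)\ket{\mathrm{vac}},
\qquad \sum_l|\omega_{b,l}|^2=1,
\end{equation}
where $\hat c_I^\dagger$ creates one particle in each mode of $I$. Branch $l$ of block $b$ has \emph{weight} $w_{b,l}:=|\omega_{b,l}|^2>0$, and it is \emph{dominant} if $w_{b,l}>1/2$. Block $b$ has $m_b:=p_bs_b$ modes, so $\sum_bm_b\le m$. Ref.~\cite{heo} considers the subfamily in which $\hat O$ conserves particle number and every $p_b\le r$.

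A \emph{frame} is an orthonormal basis $(e_a)$ of $\mathbb C^{2m}$ made of conjugate pairs $e_{\bar a}=\bar e_a$. Each pair of labels $\{a,\bar a\}$ is a mode, with $c_a:=\gamma(e_a)$ and $n_a:=c_a^\dagger c_a=1-n_{\bar a}$. A \emph{Gaussian measurement} measures all $n_a$ in a chosen frame. Equivalently, it is a Gaussian unitary followed by occupation readout. The \emph{hidden frame} of $\Psi$ is the image of the input frame under $O$.

\subsection{Learning problem and main result}

\begin{problem}\label{prob}
Given $m$, parameters $\eps,\delta\in(0,1)$, and independent copies of an unknown $\Psi\in\mathcal F_m$, output a classical description of a state $\wt\Psi$ such that $|\braket{\wt\Psi}{\Psi}|^2\ge1-\eps$ with probability at least $1-\delta$.
\end{problem}

\begin{theorem}[Blocks of any size]\label{thm:main}
There is an algorithm that solves Problem~\ref{prob} using
\begin{equation}
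O\!\left(\frac{m^6}{\eps}\log\frac{2m}{\delta}\right)
\end{equation}
copies and $m^{O(1)}\eps^{-1}\log(2/\delta)$ arithmetic operations. It performs only single-copy Gaussian measurements, in $O(\log(2m/\eps))$ adaptive rounds, and returns $\wt\Psi$ in the form of Eq.~\eqref{eq:family}. All implied constants, including the exponent in the running time, are absolute.
\end{theorem}

The learner receives no information about the sizes $p_b$, the branch counts, the weights, or $O$. As in Ref.~\cite{heo}, we treat spectral decompositions and Gaussian sampling as operations of polynomial cost. Unlike the measurements of that work, ours are adaptive.

The dependence of the copy bound on $\eps$ is optimal. For $m$ divisible by four, $\eps\le1/4$, and $\delta\le1/8$, any learner needs $\Omega((m^2+\log(1/\delta))/\eps)$ copies, even with collective measurements~\cite[version 3, Lemma B.11]{amidi}.

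The algorithm is built on two quantities. The \emph{one-body matrix} $G$ is defined by $u^\dagger Gv:=\langle\gamma(u)^\dagger\gamma(v)\rangle$. It satisfies $0\le G\le I$ and $G+G^T=I$. For a Hermitian matrix $X=\sum_{a,a'}X_{aa'}e_ae_{a'}^\dagger$, define the observable $\hat X$ and its \emph{variance} by
\begin{equation}
\hat X:=\sum_{a,a'}X_{aa'}\,c_{a'}^\dagger c_a,\qquad V_\Psi(X):=\langle\hat X^2\rangle-\langle\hat X\rangle^2 .
\end{equation}
The operator $\hat X$ does not depend on the frame. Replacing $X$ by $(X-X^T)/2$ changes it only by a constant.

A subspace $L\subseteq\mathbb C^{2m}$ is \emph{isotropic} if $L\perp\bar L$. It then specifies annihilation operators for $\dim L$ modes, and hence their empty and full states. For such $L$, let $\fg(L)$ be the real space of Hermitian matrices supported on $L$. For $L=\bar L$, let $\fg(L)$ consist of the Hermitian matrices supported on $L$ with $X^T=-X$. We identify quadratic forms on $\fg(L)$ with symmetric operators through the Hilbert--Schmidt (HS) inner product.

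\section{Algorithm overview}\label{sec:overview}

\subsection{A guiding example}

Suppose that every mode belongs to a block $(\ket{1^p0^p}+e^{i\varphi_b}\ket{0^p1^p})/\sqrt2$ with $p\ge3$. Then $G=I/2$ carries no information, and correlations of fewer than $2p$ fermionic operators do not depend on the phases $\varphi_b$.

The variance nevertheless reveals the blocks. In the hidden frame, an observable that couples two labels $a,a'$ is an eigenvector of $V_\Psi$ with eigenvalue $\Pr(n_a\ne n_{a'})$. This probability is $1/2$ for modes of different blocks, and it is $0$ or $1$ within a block. The diagonal observables have eigenvalue $0$, except for one direction per block with eigenvalue $p$. Discarding the eigenvalue $1/2$ therefore leaves exactly the block-diagonal matrices, which determine the block subspaces.

Within a block, the eigenvector with eigenvalue $p$ is the difference of the particle numbers of the two branches. Its positive eigenspace defines $2p$ modes in which the block is a superposition of the empty and full states. To find their relative phase, we divide these modes into $p$ pairs, measure a quadratic observable on each pair, and multiply the outcomes. This estimator has modulus at most one for every $p$.

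\subsection{Reconstruction in the general setting}

General weights can be tiny or nearly degenerate, and two-particle branches interfere in $V_\Psi$. The algorithm handles these features in four steps.
\begin{enumerate}
\item \textbf{Sort the modes into bands} of nearly equal occupation, using $G$ (Sec.~\ref{sec:bands}).
\item \textbf{Split each band into cells}, using $V_\Psi$. A cell consists of one or several branches of a single block (Secs.~\ref{sec:cells} and~\ref{sec:split}).
\item \textbf{Recover two states for each cell}: its vacuum and the superposition of its branches (Sec.~\ref{sec:local}).
\item \textbf{Measure coherences between cells.} These identify the blocks and the remaining phases (Sec.~\ref{sec:assembly}).
\end{enumerate}

Throughout, we use the parameters
\begin{equation}
\eta:=c_1\eps/m,\qquad \zeta:=c_2\eta,\qquad \ell:=\log(2m/\delta),
\end{equation}
where $c_1,c_2>0$ are sufficiently small absolute constants. We write $x\lesssim y$ for $x=O(y)$. The constants in error bounds do not depend on $c_1$ or $c_2$. Thus, any error that is $O(\sqrt{m\eta})$ or $O(\sqrt{\zeta/\eta})$ can be made less than a prescribed constant, and we call it \emph{small}. For unit vectors, $d(x,y):=\min_\varphi\|x-e^{i\varphi}y\|$.

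The algorithm makes polynomially many calls in $m$ to randomized subroutines. Each receives failure probability $\delta/(2m)^C$ for a large constant $C$, and we condition on the success of all calls. The following proposition, proved in App.~\ref{app:est}, supplies the estimates.

\begin{proposition}[Estimation with Gaussian measurements]\label{prop:est}
The following hold for any state of definite parity.
\begin{enumerate}
\item[(a)] For $0<\tau\le1$, $O(m^2\ell/\tau^2)$ copies, measured in $O(\log(2/\tau))$ rounds, yield a Hermitian $\wt G$ with $\wt G+\wt G^T=I$ and
\begin{equation}\label{eq:relative}
\pm(\wt G-G)\le\tau t^{-1/2}(G+t)\quad\text{for all }t\ge\tau^2.
\end{equation}
\item[(b)] Let $L$ be isotropic or equal to $\bar L$, and let it describe $n$ modes. Suppose $0<\nu,\xi\le1$ and the compression of $G$ to $L$ has norm $O(\nu)$. Then $O(n^4\ell/(\nu\xi^2))$ copies determine the variance on $\fg(L)$ to operator-norm error $O(\xi\nu)$. For isotropic $L$, they also determine the $2$-RDM of these modes to error $O(n\xi\nu)$.
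\item[(c)] Let $a_1,a_1',\dots,a_p,a_p'$ label $2p$ distinct modes of a frame, and let $\Pi$ be a product of operators $n_a$ on other modes. Then $\langle\Pi\prod_jc_{a_j'}^\dagger c_{a_j}\rangle$ has an unbiased single-copy estimator of modulus at most one. It is nonzero with probability at most $\Pr(n_{a_1}\ne n_{a_1'})$.
\end{enumerate}
\end{proposition}

\section{Learning the hidden mode structure}\label{sec:modes}

\subsection{Variances and Gaussian rotations}

In the hidden frame, $G$ is diagonal. Its entries are $w$ and $1-w$ on each mode of a branch of weight $w$, and $0$ and $1$ on modes outside the blocks. In this frame, define
\begin{equation}
d_{aa'}:=\Pr(n_a\ne n_{a'})\le G_{aa}+G_{a'a'},\qquad D(X):=\sum_{a,a'}d_{aa'}|X_{aa'}|^2 .
\end{equation}

\begin{lemma}[Structure of the variance]\label{lem:var}
For Hermitian $h$ with $h^T=-h$,
\begin{equation}
V_\Psi(h)=\Var\Big(\sum_ah_{aa}n_a\Big)+D(h)+\Xi(h),\qquad |\Xi(h)|\le2D(h).
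\end{equation}
The form $\Xi$ has one term for each pair of branches $l<l'$ of a block with $p_b=2$ and each partition of their four modes into two pairs. This term is $16\sqrt{w_{b,l}w_{b,l'}}\operatorname{Re}(e^{i\varphi}xx')$. Here $x,x'$ are the entries of $h$ multiplying the two quadratic monomials on these pairs whose product moves the particles from $l$ to $l'$. The phase $\varphi$ does not depend on the weights.
\end{lemma}

\begin{proof}
Antisymmetry gives $h_{a\bar a}=0$. The other off-diagonal entries form groups of four with equal modulus. Each group contributes $2(h_{aa'}c_{a'}^\dagger c_a+\mathrm{h.c.})$ to $\hat h$, and the square of this operator has expectation $4|h_{aa'}|^2d_{aa'}$. These squares sum to $D(h)$. The two groups on the same pair of modes have product zero.

Every other product involving an off-diagonal term flips two or four modes. Distinct occupation strings in $\Psi$ differ in at least four modes, with equality only when one two-particle block changes its branch. This gives the stated formula. It also shows that the off-diagonal part of $\hat h$ has mean zero.

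If both pairs of a partition cross between the branches, then $x$ and $x'$ have $d_{aa'}=w_{b,l}+w_{b,l'}$ and occur in no other term. The term is then bounded by their contribution to $D$. Otherwise, each pair is a branch, with an entry $x_l$ for which $d_{aa'}=1$. By Cauchy--Schwarz, these terms sum within a block to at most $8\sum_l|x_l|^2$, which is twice their contribution to $D$.
\end{proof}

Rotations that are diagonal in the hidden frame can change a large block substantially, but they only change its phases. All other rotations are controlled by $D$.

\begin{lemma}[Rotation up to phases]\label{lem:rot}
Let $R$ be real orthogonal with $\|R-I\|\le1/2$. There is a state $\Psi^\circ$, differing from $\Psi$ only in the phases of the $\omega_{b,l}$, such that $d(\Psi,\hat R\Psi^\circ)^2\lesssim D(R)$.
\end{lemma}

\begin{proof}
Write $R=e^{ih}$ using the principal logarithm, so that $\hat R=e^{-i\hat h/2}$ up to phase. Let $t$ be the diagonal part of $h$. The states $\Psi_s:=e^{is\hat t/2}\Psi$ differ from $\Psi$ only in phases. By Lem.~\ref{lem:var}, the path $s\mapsto e^{-is\hat h/2}\Psi_s$ has speed $\frac12\|(\hat h-\hat t)\Psi_s\|\le\frac12\sqrt{3D(h)}$. Take $\Psi^\circ:=\Psi_1$.

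It remains to show that $D(h)\lesssim D(R)$. We have $D(X)=\E\|[X,N]\|_\HS^2$, where $N$ is the random diagonal matrix of the outcomes $n_a$. Evaluate the commutators in an eigenbasis of $R$, and use that the logarithm is Lipschitz on its spectrum.
\end{proof}

\subsection{Occupation bands}\label{sec:bands}

Apply Prop.~\ref{prop:est}(a) with $\tau:=\sqrt{\zeta/m^3}$. Choose $\theta_0\in[\eta,2\eta]$ and then $\theta_k\in[1.005\,\theta_{k-1},1.01\,\theta_{k-1}]$, stopping at the first $\theta_K\ge0.49$. Since $\wt G$ has $2m$ eigenvalues, each $\theta_k$ can be placed at distance $\Omega(\theta_k/m)$ from its spectrum. We define three kinds of \emph{band}, each with a scale $\nu$:
\begin{itemize}
\item the \emph{frozen} band $(-\infty,\theta_0)$, with $\nu=\theta_0$;
\item the \emph{light} bands $(\theta_{k-1},\theta_k)$, with $\nu=\theta_{k-1}$;
\item the \emph{central} band $(\theta_K,1-\theta_K)$, with $\nu=1/2$.
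\end{itemize}
For a given band, let $L$ and $\wt L$ be the corresponding spectral subspaces of $G$ and $\wt G$. They are invariant under conjugation for the central band and isotropic otherwise. Put
\begin{equation}
\xi:=\sqrt{\zeta/(m\nu)} .
\end{equation}
Then $\sqrt m\,\xi\le\sqrt{\zeta/\eta}$ is small.

\begin{lemma}[Alignment of the bands]\label{lem:bands}
There is a real orthogonal $R_1$ with $\|R_1-I\|\le1/2$ and $D(R_1)\lesssim\zeta$ that maps every $L$ onto $\wt L$. If $V$ denotes the variance of $\hat R_1\Psi$ on $\fg(\wt L)$, then on this space
\begin{equation}\label{eq:Vrel}
\pm(V_\Psi-V)\le O(\xi)\,(V+\nu).
\end{equation}
\end{lemma}

\begin{proof}
Fix a band. Let $P,\wt P$ project onto $L,\wt L$, and put $Z:=G+\nu$ and $\wt Z:=\wt G+\nu$. Eq.~\eqref{eq:relative} at $t=\nu$ gives
\begin{equation}\label{eq:resolvent}
\|Z^{1/2}(\wt Z^{-1}-Z^{-1})Z^{1/2}\|\lesssim\xi/m.
\end{equation}
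Hence $\nu Z^{-1}$ and $\nu\wt Z^{-1}$ differ by $O(\xi/m)$. The images of the finite band endpoints under $x\mapsto\nu/(x+\nu)$ lie at distance $\Omega(1/m)$ from the spectrum of $\nu\wt Z^{-1}$. Fact~F1 of App.~\ref{app:facts} gives $\|\wt P-P\|\lesssim\xi$.

For a unit vector $x\in\wt L$, the vector $y:=\wt Zx$ lies in $\wt L$ and has norm $O(\nu)$. By Eq.~\eqref{eq:resolvent}, $Z^{1/2}x=Z^{-1/2}y+O(\xi\sqrt\nu)$. Applying $I-P$, which commutes with $Z$, gives $\|G^{1/2}(I-P)x\|\lesssim\xi\sqrt\nu$.

Let $\iota$ be the inclusion of $L$, let $Y:L\to\wt L$ be the canonical isometry of Fact~F2, and put $\Delta:=Y-\iota$. We obtain
\begin{equation}\label{eq:Delta}
\|\Delta\|\lesssim\xi,\qquad \|P\Delta\|\lesssim\xi^2,\qquad \|G^{1/2}\Delta\|\lesssim\xi\sqrt\nu .
\end{equation}
Let $R_1$ act as $Y$ on each $L$ and as $\bar Y$ on $\bar L$. The two definitions agree on the central band, so $R_1$ is real orthogonal. Summing over the bands gives
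\[
\|R_1-I\|_\HS^2\lesssim\sum\xi^2\dim L\lesssim\zeta/\eta,\qquad
D(R_1)\lesssim\sum\big(\|G^{1/2}\Delta\|_\HS^2+\nu\|\Delta\|_\HS^2\big)\lesssim\zeta .
\]

Now take $X\in\fg(L)$ with $\|X\|_\HS=1$, and put $W:=YXY^\dagger-\iota X\iota^\dagger$. Eq.~\eqref{eq:Delta} gives $D(W)\le2\|G^{1/2}W\|_\HS^2\lesssim\xi^2\nu$. By Lem.~\ref{lem:var}, the off-diagonal part of $\hat W$ has standard deviation $O(\xi\sqrt\nu)$.

The diagonal of $W$ equals that of $W':=PWP+(I-P)W(I-P)$. Eq.~\eqref{eq:Delta} gives $\|G^{1/2}W'\|_\HS\lesssim\xi^2\sqrt\nu$. The diagonal part therefore has standard deviation at most
\[
\sum_a|W_{aa}|\sqrt{G_{aa}}\lesssim\sqrt m\,\xi^2\sqrt\nu\le\xi\sqrt\nu .
\]
Since $V(YXY^\dagger)=V_\Psi(X)$, the seminorms $\sqrt{V_\Psi}$ and $\sqrt V$ differ by $O(\xi\sqrt\nu)$ on unit vectors of $\fg(\wt L)$. This implies Eq.~\eqref{eq:Vrel}.
\end{proof}

\subsection{Cells and the filtered variance}\label{sec:cells}

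A branch of weight $w$ belongs to the band containing $\min\{w,1-w\}$. The branches of one block in a given light or central band form one \emph{cell}, with one exception. If the band is light, $p_b\ge3$, and none of these branches is dominant, then each is a separate cell. Frozen branches belong to no cell. Every cell has one of three types:
\begin{itemize}
\item a \emph{single} cell has one branch;
\item a \emph{cat} cell has two branches, which are central or include a dominant one;
\item a \emph{geminal} cell has two or more nondominant light branches with $p_b=2$.
\end{itemize}
Indeed, a block has at most two central branches, and if it has two, its other branches have total weight at most $0.02$. If a dominant branch shares a light band with another branch of its block, the remaining weight is at most the band width, which is at most $\nu/100$.

A cell that contains a central or dominant branch is the \emph{head} of its block. All other cells are \emph{ordinary}. A block has at most one head, and its ordinary cells lie in strictly lower bands than its head.

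For the rest of this subsection, and in Lem.~\ref{lem:split}, fix a light or central band and work with the state $\hat R_1\Psi$. Its cells $A$ decompose the known space $\wt L$ into unknown orthogonal subspaces $L_A$, with projectors $P_A$.

We filter the variance with a fixed smooth function $f$ of $x/\nu$, with values in $[0,1]$. For a light band, take $f=1$ for $x\le\nu/10$ and $f=0$ for $x\ge\nu/4$. For the central band, take $f=0$ on $[0.4,0.6]$ and $f=1$ outside $[0.25,0.75]$.

By Eq.~\eqref{eq:relative}, Prop.~\ref{prop:est}(b) applies to $\wt L$. It gives an estimate $\wt V$ that satisfies Eq.~\eqref{eq:Vrel} in place of $V_\Psi$. Thus $\nu(\wt V+\nu)^{-1}$ and $\nu(V+\nu)^{-1}$ differ by $O(\xi)$. Since $f$ is constant for large $x$, it is a fixed smooth function of $\nu/(x+\nu)$. Fact~F3 yields
\begin{equation}\label{eq:T}
\|\wt T-T\|\lesssim\xi,\qquad T:=f(V),\qquad \wt T:=f(\wt V).
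\end{equation}

Let $(H_j)$ be an orthonormal basis of $\fg(\wt L)$. For a symmetric operator $S$ on this space, define
\begin{equation}
\cM_S(X):=\chi\sum_{j,k}S_{jk}H_jXH_k ,
\end{equation}
where $\chi=1$ for a light band and $\chi=2$ for the central band. Direct summation gives $\cM_I(uu^\dagger)=\|u\|^2I-[\bar u\bar u^\dagger]$. Here and below, a term in square brackets is present only for the central band. For $X\ge0$, the map $S\mapsto\cM_S(X)$ is monotone. Consequently, $\|\cM_S(uu^\dagger)\|\le\|S\|\|u\|^2$.

\begin{lemma}[Properties of the filter]\label{lem:filter}
The operator $T$ is supported on $\bigoplus_A\fg(L_A)$, and the following hold.
\begin{enumerate}
\item[(i)] For $u\in\wt L$, we have $\cM_T(uu^\dagger)\le\sum_A\|P_Au\|^2P_A$ and $\|\cM_T(uu^\dagger)\|=\max_A\|P_Au\|^2$.
\item[(ii)] For a unit vector $u\in L_A$, the matrix $\cM_T(uu^\dagger)+[\bar u\bar u^\dagger]$ is supported on $L_A$ and is at least $P_A/2$.
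\item[(iii)] For $u\in L_A$ and $v\perp L_A$, we have $\|\cM_T(vu^\dagger)\|\le\|u\|\|v\|/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We read off the spectrum of $V$ from Lem.~\ref{lem:var}. In a light band, passing from $X$ to $(X-X^T)/2$ halves the squared norm, and hence halves all eigenvalues.

\emph{Entries between cells.} A term of $\Xi$ contributes only if its two branches lie in the band, and then they lie in the same cell. Thus entries between different cells are eigenvectors of $V$. In a light band, their two occupations are independent or mutually exclusive, so the eigenvalue $d_{aa'}/2$ is at least $\nu/2$. In the central band, they are independent, so $d_{aa'}\in[0.49,0.51]$. In both cases $f$ vanishes. This proves the support claim, and monotonicity then gives the inequality in (i).

\emph{Diagonal entries.} For a branch $l$, let $J_l\in\fg(\wt L)$ be the diagonal matrix that measures its particle number up to an affine transformation, scaled to have entries of modulus one on that branch. Then $\|J_l\|_\HS^2=\chi p_b$. Diagonal matrices orthogonal to all $J_l$ have variance zero.

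The form $V$ can couple two different cells only through their matrices $J_l$, and only if they belong to one block. They are then light single cells with $p_b\ge3$, and $J_l=P_A$. In the setting of (iii), we obtain $\cM_T(vu^\dagger)=p_b^{-1}\sum_{B\ne A}T_{BA}P_Bvu^\dagger$, where the $T_{BA}$ are matrix elements of $T$. Since $|T_{BA}|\le1$, this proves (iii).

It remains to find a subspace $\fk_A\subseteq\fg(L_A)$ on which $T$ is the identity, with a projector $\Pi_A$ that is large enough. Specifically, for a unit $u\in L_A$ we need $\cM_{\Pi_A}(uu^\dagger)$ to have eigenvalue one and to satisfy the lower bound in (ii). Monotonicity then gives (ii). The equality in (i) follows because $P_A\cM_T(uu^\dagger)P_A=\cM_T(P_Auu^\dagger P_A)$ for every $u$.

\emph{Single and cat cells.} Let $\fk_A$ be the orthogonal complement in $\fg(L_A)$ of the one or two matrices $J_l$. It is invariant under $V$.

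In a light band, its eigenvalues are at most $\nu/200$. The form $\Xi$ does not contribute, because $\fg(L_A)$ conserves the particle number defined by $L_A$, whereas the two branches of a light cat cell are its empty and full states.

In the central band, every $d_{aa'}$ within the cell is at most $0.02$ or at least $0.98$. For a cat cell with $p_b=2$ and weights $w,w'$, the entries coupled by $\Xi$ give eigenvalues $1\pm2\sqrt{ww'}$ and $(\sqrt w\pm\sqrt{w'})^2$. Each is at most $0.02$ or at least $1.96$.

Hence $T$ is the identity on $\fk_A$ in every case, and
\[
\cM_{\Pi_A}(uu^\dagger)=P_A-[\bar u\bar u^\dagger]-\frac1{p_b}\sum_lJ_luu^\dagger J_l .
\]
The vectors $J_lu$ are orthogonal and have norm at most one. The subtracted terms have total rank less than $\dim L_A$. Both required properties follow.

\emph{Geminal cells.} Suppose the cell has $t$ branches. Entries between branches of weights $w,w'$ give eigenvalues $(\sqrt w\pm\sqrt{w'})^2/2$, with eigenvectors that do not depend on the weights. Let $\fk_A$ be spanned by the lower eigenvectors and the traceless matrices on individual branches. Its eigenvalues are below $\nu/10$, and its dimension is $4\binom t2+3t=t(2t+1)$.

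If the weights in the cell were equal, these observables would have mean and variance zero, and would annihilate its two-particle state. In the hidden basis of $L_A$, they therefore satisfy $X\Omega+\Omega X^T=0$ for a fixed antisymmetric unitary $\Omega$. The Hermitian solutions of this equation have dimension $t(2t+1)$, so they form exactly $\fk_A$. Hence $\Pi_A(X)=(X-\Omega X^T\Omega^\dagger)/2$. Extending $\Pi_A$ complex-linearly and using $v^\dagger\cM_{\Pi_A}(uu^\dagger)v=\|\Pi_A(vu^\dagger)\|_\HS^2$, we find
\[
\cM_{\Pi_A}(uu^\dagger)=\tfrac12\big(P_A+\Omega\bar u\bar u^\dagger\Omega^\dagger\big),
\]
which again has both required properties.
\end{proof}

\subsection{Separating the cells}\label{sec:split}

Property (i) tests whether a vector is concentrated in one cell. Property (iii) lets us improve such a vector, and property (ii) expands it to the entire cell.

\begin{lemma}[Cell recovery]\label{lem:split}
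Given $\wt T$, a randomized algorithm finds projectors $\wt P_A$ on $\wt L$, one for each cell, with $\|\wt P_A-P_A\|\lesssim\xi$. They are real for the central band. The algorithm uses $m^{O(1)}(\ell+\log(1/\xi))$ operations.
\end{lemma}

\begin{proof}
We find the cells one at a time. Let $Q$ project onto the orthogonal complement in $\wt L$ of the subspaces found so far. Then $\|QP_A\|\lesssim\xi$ for every found cell. The canonical isometries of the found cells together differ from the inclusion by $O(\sqrt m\,\xi)$ in HS norm. Hence $\|(I-Q)P_A\|\lesssim\sqrt m\,\xi$ for every remaining cell.

\emph{Initialization.} Draw a standard Gaussian Hermitian matrix $X$ on $\wt L$, so that $\E\,XYX=(\Tr Y)I$. Let $u$ be a top unit eigenvector of $Q\cM_{\wt T}(X)Q$ on the range of $Q$. Accept $u$ if $\|\cM_{\wt T}(uu^\dagger)\|\ge0.995$. By Eq.~\eqref{eq:T} and property (i), an accepted vector has $\|P_Au\|^2\ge0.99$ for some cell $A$. This cell has not been found before, because $u=Qu$.

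To bound the acceptance probability, let $A_*$ be a remaining cell of largest dimension $d_*$, with projector $P_*$. The definition of $\cM$ gives $\E\,\cM_S(X)^2=\chi\cM_{S^2}(I)$. Apply this to $S=T$, using $T^2\le T$ and property (i), and to $S=\wt T-T$. We obtain
\[
\big\|\E\,(Q\cM_{\wt T}(X)Q)^2\big\|\lesssim\Big\|\sum_A(\dim L_A)\,QP_AQ\Big\|+m\xi^2\lesssim d_*+m\xi^2\lesssim d_* .
\]
By Fact~F4, $\|Q\cM_{\wt T}(X)Q\|\lesssim\sqrt{d_*\log2m}$ with probability at least $1/2$.

Summing property (ii) over a basis shows that $N:=\cM_T(P_*)/d_*$ satisfies $P_*/4\le N\le P_*$. For the central band, this uses $d_*\ge4$. On the event above,
\[
Q\,\cM_{\wt T}\big(X+tP_*/\sqrt{d_*}\big)\,Q=t\sqrt{d_*}\,(N+E),\qquad \|E\|\lesssim\sqrt m\,\xi+\sqrt{\log2m}\,/t .
\]
Take $t$ to be a large constant times $\sqrt{\log2m}$. The top eigenvector then has $\|P_*u\|^2\ge0.999$ and is accepted. Thus the shifted Gaussian matrix is accepted with probability at least $1/2$.

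The shift has HS norm $t$, so its likelihood ratio has second moment $e^{t^2}$. By Cauchy--Schwarz, the unshifted matrix is accepted with probability at least $e^{-t^2}/4=(2m)^{-O(1)}$. It therefore suffices to make $(2m)^{O(1)}\ell$ trials. They use no copies of $\Psi$.

\emph{Refinement.} Replace $u$ by a top unit eigenvector of $\cM_{\wt T}(uu^\dagger)$. Suppose that $x:=\|(I-P_A)u\|\le0.1$ before the replacement. Expanding $u$ into its parts inside and outside $L_A$, and using Lem.~\ref{lem:filter}, gives
\[
\|(I-P_A)\cM_{\wt T}(uu^\dagger)\|\le x^2+x/3+O(\xi).
\]
The top eigenvalue is at least $0.98$, so the new value of $x$ is at most $x/2+O(\xi)$. After $O(\log(1/\xi))$ iterations, $u$ is within $O(\xi)$ of a unit vector in $L_A$.

\emph{Expansion.} Form $\cM_{\wt T}(uu^\dagger)+[\bar u\bar u^\dagger]$, and take its real part if the band is central. By property (ii) and Fact~F1, its spectral projector above $1/4$ is within $O(\xi)$ of $P_A$. Record this projector, and continue until $Q=0$.
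\end{proof}

\begin{proposition}[A nearby state with known cells]\label{prop:aligned}
Using $O(m^5\ell/\zeta)$ copies, the learner finds subspaces that are exactly the frozen subspace and the cell subspaces of a state $\Psi'\in\mathcal F_m$. This state has the same block sizes and weights as $\Psi$, and $d(\Psi,\Psi')^2\lesssim\zeta$.
\end{proposition}

\begin{proof}
In each light or central band, let $Y$ act on each $L_A$ as the canonical isometry onto $\operatorname{ran}\wt P_A$. Then $\|Y-I\|_\HS^2\lesssim\xi^2\dim\wt L$. The matrix $Z:=YY^\dagger=\sum_A\wt P_A$ is known. The polar factor $Z^{-1/2}Y$ obeys the same HS bound and maps $L_A$ onto the known subspace $Z^{-1/2}\operatorname{ran}\wt P_A$.

These polar factors, their conjugates, and the identity on the frozen modes form a real orthogonal matrix $R_2$ with $\|R_2-I\|$ small. Within a band, $d_{aa'}\lesssim\nu$. In the hidden frame of $\hat R_1\Psi$, we therefore have $D(R_2)\lesssim\sum\nu\xi^2\dim\wt L\lesssim\zeta$. Apply Lem.~\ref{lem:rot} first to $R_1$ and then to $R_2$. Changing phases does not move the cells, so the resulting state $\Psi'$ has the required subspaces.

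Estimating $G$ costs $O(m^5\ell/\zeta)$ copies. A band with $n$ modes costs $O(n^4m\ell/\zeta)$ copies, and these costs sum to $O(m^5\ell/\zeta)$.
\end{proof}

\section{Learning the blocks}\label{sec:blocks}

From now on, cells, reduced states, and expectations refer to $\Psi'$, and $L_A$ denotes a known cell subspace. Measurements are still made on copies of $\Psi$. For every operator $F$, the resulting bias satisfies
\begin{equation}\label{eq:bias}
|\langle F\rangle_\Psi-\langle F\rangle_{\Psi'}|\lesssim\sqrt\zeta\,\big(\|F\Psi'\|+\|F^\dagger\Psi'\|\big)+\zeta\|F\| .
\end{equation}
In particular, $O(\ell/\zeta)$ copies determine the square root of the probability of an occupation event to error $O(\sqrt\zeta)$. Probabilities of at least $\eta$ are thus known with small relative error.

\subsection{States of the individual cells}\label{sec:local}

Let a cell $A$ of block $b$ have $n_A$ modes and total weight $w_A$. Let $\ket{g_A}$ be the state of these modes in which none of its branches is occupied. Let $\ket{\phi_A}$ be the normalized superposition of its branches. Its reduced state is
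\begin{equation}\label{eq:rho}
\rho_A=w_A\ket{\phi_A}\bra{\phi_A}+(1-w_A)\ket{g_A}\bra{g_A}.
\end{equation}

For a light cell, $L_A$ defines known empty and full states $\ket{0_A}$ and $\ket{1_A}$. An ordinary cell has $g_A=0_A$, and $\phi_A=1_A$ if it is single. A light single head has $\phi_A=0_A$ and $g_A=1_A$. For a light cat cell, $\phi_A$ is a superposition of $0_A$ and $1_A$, and $g_A$ is a half-filled Slater determinant. We call a light cell \emph{excited} when it is not in $\ket{0_A}$. This event has probability $\pi_A\ge\eta$, and $\pi_A=w_A$ for an ordinary cell.

A light single head is \emph{isolated} if it is the only cell of its block.

\begin{proposition}[Recovery within a cell]\label{prop:local}
Using $O(m^5\ell/\zeta)$ copies, the learner obtains for each cell its branch size $p_b$, a Gaussian state $\wt g_A$, and a unit vector $\wt\phi_A$. In a known frame with vacuum $\wt g_A$, the state $\wt\phi_A$ is a superposition of disjoint $p_b$-particle branches. Up to phases:
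\begin{enumerate}
\item[(i)] For an ordinary cell, $\wt g_A=g_A$ and $d(\wt\phi_A,\phi_A)^2\lesssim\min\{\zeta/\eta,\ n_A\zeta/w_A\}$.
\item[(ii)] For an isolated head, $\wt g_A=\phi_A$ and $\wt\phi_A=g_A$.
\item[(iii)] For any other head, $d(\wt\phi_A,\phi_A)^2+(1-w_A)\,d(\wt g_A,g_A)^2\lesssim m_b\eta$.
\item[(iv)] For every light cell, $\bra{\wt g_A}\rho_A\ket{\wt\phi_A}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Condition on other cells.} For each cell $A$ and each cell $B$ in a lower band, let $G_{A|B}$ be the one-body matrix of the modes of $A$, conditioned on $B$ being excited. To estimate an entry, measure the occupations of $B$ together with a quadratic observable on $A$. Use $O(n_A^2\ell/\zeta)$ copies per entry. Bernstein's inequality and Eq.~\eqref{eq:bias} give an estimate with
\begin{equation}\label{eq:cond}
\|\wt G_{A|B}-G_{A|B}\|\lesssim\sqrt{\zeta/\pi_B}.
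\end{equation}
We symmetrize it so that $\wt G_{A|B}+\wt G_{A|B}^T=I$. The total cost is $O(m\sum_An_A^4\ell/\zeta)$ copies.

Consider the compression of $G_{A|B}$ to $L_A$. If $A$ and $B$ lie in different blocks, its norm is at most $0.51$. If they lie in the same block, the conditional state is $g_A$. The norm is then zero if $A$ is ordinary and one if $A$ is the head. Call $B$ a \emph{witness} for $A$ if the estimated norm exceeds $3/4$. Thus ordinary cells have no witnesses, and the witnesses of a head are exactly the other cells of its block.

If $A$ has witnesses, choose one, $B$, with the largest estimated $\pi_B$. Every frozen branch of the block has weight at most $2\eta\le2\pi_B$, so
\begin{equation}\label{eq:witness}
1-w_A\lesssim s_b\pi_B .
\end{equation}
If a head has no witness, then $1-w_A\le2s_b\eta$, and the bound on $\wt g_A$ in (iii) holds automatically.

\emph{Step 2: Determine the types.} A light cell is found in $\ket{1_A}$ with probability zero if it is geminal, and with probability at least $\eta$ otherwise. A cell with odd $n_A$ is single. For even $n_A$, the coherence $|\bra{1_A}\rho_A\ket{0_A}|$ is at least $\sqrt{\eta/2}$ for a light cat cell and zero for a light single cell. Prop.~\ref{prop:est}(c) estimates it to error $O(\sqrt\zeta)$.

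For a central cell, sum $\pi_B$ over its witnesses. The sum is at least $0.48$ for a single cell and at most $0.02$ for a cat cell. All types are therefore identified. The branch size is $n_A$, $n_A/2$, or $2$ for a single, cat, or geminal cell, respectively.

\emph{Step 3: Single cells.} For a light cell, take $(\wt g_A,\wt\phi_A)=(1_A,0_A)$ if it has a witness, and $(0_A,1_A)$ otherwise.

A central single cell always has a witness, with $\pi_B\gtrsim1/s_b$ by Eq.~\eqref{eq:witness}. Let $\wt g_A$ and $\wt\phi_A$ be the Gaussian states whose one-body matrices are the spectral projectors of $\wt G_{A|B}$ above and below $1/2$. By Eq.~\eqref{eq:cond} and Fact~F5, both squared errors are $O(p_b\zeta/\pi_B)=O(m_b\zeta)$.

\emph{Step 4: Geminal cells.} The $2$-RDM of the cell is $w_A\ket{\phi_A}\bra{\phi_A}$, with $w_A=\Theta(n_A\nu)$. Prop.~\ref{prop:est}(b), with $\sqrt{\zeta/\nu}$ in place of $\xi$, gives statistical error $O(n_A\sqrt{\zeta\nu})$. By Fact~F5, the operator annihilating a normalized two-particle state has norm at most $\sqrt{n_A}$. Eq.~\eqref{eq:bias} therefore bounds the operator-norm bias by $O(\sqrt{\zeta n_Aw_A}+\zeta n_A)=O(n_A\sqrt{\zeta\nu})$.

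The top eigenvector $\wt\phi_A$ thus has squared error $O(\zeta/\nu)$, which gives (i). Its two-particle normal form is a superposition of disjoint branches over $\wt g_A:=0_A$.

\emph{Step 5: Cat cells that are light or have $p_b\ge3$.} Write $p=p_b$. We first find a projector $P$ onto an isotropic subspace for which the two branches are the empty and full states. For a light cell, $P=P_A$ is known exactly.

For a central cell, let $J_1,J_2$ have entry $+1$ on the labels that count particles of their branches. On $\operatorname{span}\{J_1,J_2\}$, the variance is $2p$ times the covariance matrix of the two branch indicators. By Lem.~\ref{lem:var}, its top eigenvalue on $\fg(L_A)$ is at least $0.98p$, and all other eigenvalues are at most $\max\{1,0.02p\}$. The top unit eigenvector is $\pm(t_1J_1-t_2J_2)$ with $t_1,t_2\gtrsim p^{-1/2}$. For either sign, its positive spectral projector is a valid $P$.

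Prop.~\ref{prop:est}(b) estimates this variance to error $O(\sqrt\zeta)$ with $O(n_A^4\ell/\zeta)$ copies. The bias is $O(p\sqrt\zeta)$, since $\|\hat h\|^2\lesssim p\|h\|_\HS^2$. The gap is at least $p/2$, so the top eigenvector has HS error $O(\sqrt\zeta)$. By Fact~F3, its positive spectral projector $\wt P$ satisfies $\|\wt P-P\|_\HS\lesssim\sqrt{p\zeta}$, which is small. The range of $\wt P$ is isotropic, because the eigenvector is an antisymmetric Hermitian matrix.

In both cases, the empty and full states defined by $\wt P$ are within $O(\sqrt{p\zeta})$ of the two branches. Estimate the $2\times2$ compression of $\rho_A$ to their span, using occupation measurements and Prop.~\ref{prop:est}(c). Its top eigenvector $\wt\phi_A$ has squared error $O(p\zeta)$.

If there is a witness $B$, let $\wt g_A$ fill the modes given by the top $p$ eigenvectors of $\wt P\wt G_{A|B}\wt P$. This matrix is within $O(\sqrt{p\zeta/\pi_B})$ in HS norm of the rank-$p$ projector $PG_{A|B}P$, and within a small distance of it in operator norm. Facts~F3 and~F5 give $d(\wt g_A,g_A)^2\lesssim p\zeta/\pi_B$, and Eq.~\eqref{eq:witness} gives (iii). Without a witness, fill any $p$ orthonormal modes in $\operatorname{ran}\wt P$. Relative to $\wt g_A$, the empty and full states are two disjoint $p$-particle branches.

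\emph{Step 6: Central cat cells with $p_b=2$.} Such a cell has four modes. Every even Majorana monomial is a product of commuting quadratic observables, so $O(\ell/\zeta)$ Gaussian measurements determine $\rho_A$ to error $O(\sqrt\zeta)$. By Eq.~\eqref{eq:rho}, the top eigenprojector $\wt\Pi$ of the estimate is within $O(\sqrt\zeta)$ of $\ket{\phi_A}\bra{\phi_A}$. For a sufficiently large constant $C$, find $R\in\mathrm O(8)$ and a unit vector $\alpha\in\mathbb C^2$ such that the states
\[
\wt\phi_A=\hat R\big(\alpha_1\ket{1100}+\alpha_2\ket{0011}\big),\qquad \wt g_A=\hat R\ket{0000}
\]
satisfy
\[
\big\|\ket{\wt\phi_A}\bra{\wt\phi_A}-\wt\Pi\big\|_\HS^2+\wt\pi_B\big\|G_{\wt g_A}-\wt G_{A|B}\big\|_\HS^2\le C\zeta .
\]
Omit the second term if there is no witness. The true states satisfy this inequality, and every solution satisfies (iii) by Eqs.~\eqref{eq:cond} and~\eqref{eq:witness}.

The constraints are polynomial, with a fixed number of variables and fixed degree. By Fact~F6, bisection of the coordinates locates a solution to precision $\sqrt\zeta$ in $O(\log(1/\zeta))$ operations. Rounding to the nearest orthogonal matrix and unit vector changes only the constant $C$.

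Finally, (iv) follows from Eq.~\eqref{eq:rho}. For a light single cell, $\wt g_A$ and $\wt\phi_A$ are orthogonal eigenvectors of $\rho_A$. For the other light cells, $\wt g_A\perp\phi_A$ and $\wt\phi_A\perp g_A$, because they lie in different particle-number sectors of $L_A$. Steps 2--6 use $O(n_A^4\ell/\zeta)$ copies per cell.
\end{proof}

\subsection{Coherences between cells and assembly}\label{sec:assembly}

Let $S_A:=\ket{\wt\phi_A}\bra{\wt g_A}$, regarded as a polynomial in the fermionic operators of cell $A$. Define
\begin{equation}
q_A:=1-\bra{\wt g_A}\rho_A\ket{\wt g_A},\qquad z_A:=\sqrt{w_A}\,\braket{\wt\phi_A}{\phi_A}\braket{g_A}{\wt g_A}.
\end{equation}
By Prop.~\ref{prop:local}, $q_A=w_A$ for an ordinary cell, and $q_A=1-w_A\le2s_b\eta$ for an isolated head. For any other head, $|q_A-w_A|\lesssim m_b\eta$. In all cases, $q_A\ge\eta$. We obtain estimates $\wt q_A$ with $|\sqrt{\wt q_A}-\sqrt{q_A}|\lesssim\sqrt\zeta$.

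If block $b$ has a cell, its state is
\begin{equation}\label{eq:block}
\sum_A\sqrt{w_A}\,\big(\ket{\phi_A}\bra{g_A}\big)\ket{\mathrm{vac}_b}+\ket{r_b},\qquad \|r_b\|^2\le2s_b\eta .
\end{equation}
Here $\ket{\mathrm{vac}_b}$ has no occupied branch, and $\ket{r_b}$ is the sum of the frozen branches.

\begin{lemma}[Coherences identify the blocks]\label{lem:coh}
Let $A\ne B$ be cells with the same branch size, not both central. Then $\kappa_{AB}:=\langle S_BS_A^\dagger\rangle$ equals $z_A\bar z_B$ if they lie in the same block, and zero otherwise. Using $O(m^4\ell/\zeta)$ copies, all these numbers can be estimated to error $O(\sqrt{\zeta(q_A+q_B)})$.
\end{lemma}

\begin{proof}
For different blocks, the expectation factorizes, and the factor of a light cell vanishes by Prop.~\ref{prop:local}(iv).

Suppose the cells lie in the same block. One of them is ordinary; since $\kappa_{BA}=\bar\kappa_{AB}$, we may assume it is $B$. Insert Eq.~\eqref{eq:block} on both sides of the expectation. Since $\wt\phi_B\perp g_B$, only the $B$ term of the bra contributes. Since $\wt g_B\perp\phi_B$, and no mode outside $A\cup B$ is changed, only the $A$ term of the ket contributes.

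The states $\wt\phi_A$ and $\phi_A$ are close, so they have the same parity. Hence so do $\wt g_A$ and $g_A$. The operator $S_A^\dagger\ket{\phi_A}\bra{g_A}=\braket{\wt\phi_A}{\phi_A}\ket{\wt g_A}\bra{g_A}$ is therefore even, as is its counterpart for $B$. No fermionic sign arises, and the remaining term equals $z_A\bar z_B$.

To estimate $\kappa_{AB}$, expand $S_A$ and $S_B$ in their known branches. This expresses $S_BS_A^\dagger$ as a combination of operators covered by Prop.~\ref{prop:est}(c), in which each mode of a branch of $A$ is paired with a mode of a branch of $B$. The absolute values of the coefficients sum to at most $m$. A nonzero outcome requires the two cells not to be in $\wt g_A\otimes\wt g_B$, which has probability $O(q_A+q_B)$ in $\Psi$.

Thus $O(m^2\ell/\zeta)$ copies per term give the stated statistical error. There are at most $m^2$ terms over all pairs of cells. Eq.~\eqref{eq:bias} gives the same bound on the bias, since $\|S_A^\dagger\Psi'\|^2\le q_A$.
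\end{proof}

Form a graph on the cells, joining a measured pair when $|\wt\kappa_{AB}|\ge\frac14\sqrt{\wt q_A\wt q_B}$. Keep each connected component whose weights $\wt q_A$ sum to more than $1/2$. In a kept component, choose an \emph{anchor} $B$ with the largest $\wt q_B$. Set
\[
\wt z_B:=\sqrt{\wt q_B},\qquad \wt z_A:=\sqrt{\wt q_A}\;e^{i\arg\wt\kappa_{AB}}\quad(A\ne B).
\]
Let $\ket{\wt g}$ be the Gaussian state in which each cell is in $\wt g_A$ and the frozen subspace is empty. The algorithm returns
\begin{equation}\label{eq:output}
\ket{\wt\Psi}\propto\prod_{\mathcal C\text{ kept}}\Big(\sum_{A\in\mathcal C}\wt z_AS_A\Big)\ket{\wt g}.
\end{equation}
The frames of Prop.~\ref{prop:local} combine into one frame with vacuum $\ket{\wt g}$. In this frame, Eq.~\eqref{eq:output} has the form of Eq.~\eqref{eq:family}. A factor with only one branch is absorbed into $I_0$.

\begin{proposition}[Accuracy of the output]\label{prop:final}
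The output satisfies $1-|\braket{\wt\Psi}{\Psi'}|^2\lesssim m\eta$.
\end{proposition}

\begin{proof}
Since $q_A,q_B\ge\eta$, the error in Lem.~\ref{lem:coh} is a small multiple of $\sqrt{q_Aq_B}$. Hence no edge joins different blocks. In particular, every pair of cells in a component has been measured. Both states factorize over the blocks of $\Psi'$, and they agree on modes outside the blocks. It suffices to prove that the squared distance on block $b$ is $O(m_b\eta)$.

First, suppose the block has no cell or has an isolated head. It then has a dominant branch of weight at least $1-2s_b\eta$. No component is kept, and the output on this block is exactly that branch.

Second, suppose the block has a nonisolated head $H$ with $d(\wt g_H,g_H)>1/10$. Prop.~\ref{prop:local}(iii) gives $1-w_H\lesssim m_b\eta$, so the other cells have total estimated weight $O(m_b\eta)$. Only the component containing $H$ is kept. Whichever cells it contains, both block states are within $O(\sqrt{m_b\eta})$ of the state with $\phi_H$ on the head and no other branch occupied.

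In the remaining case, Prop.~\ref{prop:local} gives $|z_A|^2\ge0.9\,q_A$ for every cell of the block. These cells form a complete graph, and their component is kept. Let $B$ be its anchor. Since $q_A\lesssim q_B$, the phase of $\wt\kappa_{AB}$ has error $O(\sqrt{\zeta/q_A})$. After multiplying all $\wt z_A$ by a common phase,
\[
\big|\wt z_A-\sqrt{q_A}\;z_A/|z_A|\big|^2\lesssim\zeta .
\]
Choose the phases of the vectors $g_A$ so that $\braket{g_A}{\wt g_A}>0$, leaving the operators $\ket{\phi_A}\bra{g_A}$ unchanged. Then $z_A/|z_A|$ is the phase of $\braket{\wt\phi_A}{\phi_A}$. Prop.~\ref{prop:local} yields
\[
\big\|\wt z_A\wt\phi_A-\sqrt{w_A}\,\phi_A\big\|^2\lesssim
\begin{cases}n_A\zeta,&A\text{ ordinary},\\ m_b\eta,&A\text{ the head}.\end{cases}
\]
Errors from different ordinary cells are orthogonal, because they excite different cells. If there is a head $H$, replacing $g_H$ by $\wt g_H$ in the ordinary terms costs a further squared error $O((1-w_H)\,d(\wt g_H,g_H)^2)=O(m_b\eta)$. Together with the bound on $r_b$, this places the unnormalized output within $O(\sqrt{m_b\eta})$ of Eq.~\eqref{eq:block}. Normalization at most doubles the distance.
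\end{proof}

\subsection{Copy complexity and classical post-processing time}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Props.~\ref{prop:aligned} and~\ref{prop:final} give $1-|\braket{\wt\Psi}{\Psi}|^2\lesssim\zeta+m\eta\le2c_1\eps$. This is at most $\eps$ for sufficiently small $c_1$. By a union bound, all subroutine calls succeed with probability at least $1-\delta$. If a step exceeds its budget or is undefined, the algorithm stops and returns the vacuum.

Props.~\ref{prop:aligned} and~\ref{prop:local} and Lem.~\ref{lem:coh} together use $O(m^5\ell/\zeta)=O(m^6\ell/\eps)$ copies. Estimating $G$ takes $O(\log(2m/\eps))$ rounds. All later measurements take a constant number of rounds.

Choosing a measurement and processing its outcome cost $m^{O(1)}$ operations. The rest of the algorithm consists of linear algebra in dimension $O(m^2)$, the procedure of Lem.~\ref{lem:split}, and the bisections in Prop.~\ref{prop:local}. The total is $m^{O(1)}\eps^{-1}\log(2/\delta)$ operations.
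\end{proof}

\section{Discussion}

We have shown that the disjoint-branch family is efficiently learnable from copies alone, regardless of the sizes of its blocks and for every Gaussian evolution. The order of the correlations needed to determine a state in this family can be linear in $m$, but it does not control the cost of learning.

Several questions remain open. The copy bound exceeds the lower bound of Ref.~\cite{amidi} by a factor of about $m^4$, and we have not optimized the exponent of the running time. We also do not know whether nonadaptive measurements permit a polynomial-time algorithm for large blocks. Finally, our cell classification uses equal branch sizes within a block. It would be natural to extend it to the unequal sizes that Ref.~\cite{amidi} treats with reference access.

\appendix

\section{Mathematical preliminaries}\label{app:facts}

\textbf{F1 (Weyl and Davis--Kahan~\cite{bhatia}).} Let two Hermitian matrices differ by at most $e$ in operator norm. Suppose the endpoints of an interval lie at distance at least $g\ge2e$ from the spectrum of one of them. Their spectral projectors for this interval then have equal rank and differ by $O(e/g)$.

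\textbf{F2 (Canonical isometry~\cite{bhatia}).} Let $P,\wt P$ be projectors with $\|\wt P-P\|\le e\le1/2$, and let $\iota$ be the inclusion of $\operatorname{ran}P$. Then $Y:=\wt P\iota(\iota^\dagger\wt P\iota)^{-1/2}$ is an isometry onto $\operatorname{ran}\wt P$. It satisfies $\|Y-\iota\|\lesssim e$. Since $\iota^\dagger Y=(\iota^\dagger\wt P\iota)^{1/2}$, it also satisfies $\|P(Y-\iota)\|\le e^2$. The polar factor of an invertible matrix is its nearest unitary in HS norm.

\textbf{F3 (Matrix functions~\cite{bhatia}).} For Hermitian $X,Y$ and a function $F$ with Lipschitz constant $C$, we have $\|F(X)-F(Y)\|_\HS\le C\|X-Y\|_\HS$. For a fixed smooth, compactly supported $F$, we also have $\|F(X)-F(Y)\|\lesssim\|X-Y\|$. The latter follows by Fourier inversion from $\|e^{itX}-e^{itY}\|\le|t|\,\|X-Y\|$.

\textbf{F4 (Matrix concentration~\cite{tropp}).} Let $Z$ be a random $k\times k$ Hermitian matrix with $\|Z\|\le R$ and $\|\E Z^2\|\le v$. With probability $1-\beta$, the mean of $N$ independent copies is within $O(\sqrt{v\lambda/N}+R\lambda/N)$ of $\E Z$, where $\lambda=\log(2k/\beta)$. For $k=1$ this is Bernstein's inequality. If instead $Z$ has centered, jointly Gaussian entries, then $\E\|Z\|\lesssim\sqrt{\|\E Z^2\|\log2k}$.

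\textbf{F5 (Gaussian and two-particle states).} Pure Gaussian states correspond to projectors $G$ with $G+G^T=I$. Two such states satisfy $d(g,g')^2\le\|G_g-G_{g'}\|_\HS^2$. Indeed, their infidelity is at most the expected number of excitations of $g$ over the vacuum $g'$, which is $\Tr G_g(I-G_{g'})=\frac12\|G_g-G_{g'}\|_\HS^2$.

Every normalized two-particle state on $n$ modes has the form $\sum_j\alpha_jc_{2j-1}^\dagger c_{2j}^\dagger\ket{\mathrm{vac}}$ in an efficiently computable mode basis~\cite{heo}. Its creation operator has norm at most $\sum_j|\alpha_j|\le\sqrt n$.

\textbf{F6 (Quantifier elimination~\cite{tarski}).} The solvability of a fixed system of polynomial equations and inequalities with real parameters is equivalent to a fixed Boolean combination of polynomial inequalities in those parameters. It can therefore be decided with $O(1)$ arithmetic operations.

\section{Estimation with Gaussian measurements}\label{app:est}

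We prove Prop.~\ref{prop:est}. For labels $a,a'$ of distinct modes and $\varphi\in\{0,\pi/2\}$, define the \emph{pair observable}
\[
B_\varphi:=e^{i\varphi}c_{a'}^\dagger c_a+e^{-i\varphi}c_a^\dagger c_{a'} .
\]
Its eigenvalues are $0$ and $\pm1$, and $B_\varphi^2$ projects onto $n_a\ne n_{a'}$. In particular, $\langle B_\varphi^2\rangle\le G_{aa}+G_{a'a'}$. Up to sign, each pair of modes carries four such observables. They are quadratic, so observables on disjoint pairs can be measured in one Gaussian measurement.

For parts (a) and (b), we use random matchings, as in fermionic partial tomography~\cite{zhao}. We match modes rather than Majorana operators, which keeps the variance small on weakly occupied modes. Choose a uniformly random maximum matching of $n$ modes. On each pair, independently and uniformly, measure either both occupations or one of the four pair observables. Measure the occupation of an unmatched mode. A given pair observable is measured with probability $\Theta(1/n)$. Two given observables on disjoint pairs are measured together with a known probability $\varpi=\Theta(1/n^2)$.

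\begin{proof}[Proof of (a)]
The estimate $\wt G=I/2$ satisfies Eq.~\eqref{eq:relative} with $\tau=1$. We show how to pass from accuracy $\sigma$ to accuracy $\sigma/2$. Eq.~\eqref{eq:relative} at $t=4\sigma^2$ shows that $\Lambda:=(\wt G+4\sigma^2)^{1/2}$ is well defined and satisfies
\begin{equation}\label{eq:Lambda}
G/2+2\sigma^2\le\Lambda^2\le3G/2+6\sigma^2 .
\end{equation}
Choose a frame in which $\wt G$ is diagonal, and let $\lambda_a$ be the diagonal entries of $\Lambda$.

Measure one copy in this frame to estimate the diagonal of $G$. Measure a second copy with a random matching to estimate the other entries, dividing each outcome by the probability of its setting. This gives an unbiased Hermitian estimator $G'$ with $G'+G'^T=I$. It is block diagonal, with blocks of size at most four. Its entries are $O(m)$ and satisfy $\E|G'_{aa'}|^2\lesssim m(G_{aa}+G_{a'a'})$.

Set $Z_{aa'}:=G'_{aa'}/(\lambda_a+\lambda_{a'})$. By Eq.~\eqref{eq:Lambda}, $\|Z\|\lesssim m/\sigma$ and $\E|Z_{aa'}|^2\lesssim m$. The block structure gives $Z^2\le4\operatorname{diag}(Z^2)$, so $\|\E Z^2\|\lesssim m^2$. By Fact~F4, the mean of $O(m^2\sigma^{-2}\log(2m/\beta))$ estimators has error $\Lambda W+W\Lambda$ with $\|W\|\le\sigma/50$, except with probability $\beta$. For $t\ge\sigma^2/4$,
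\[
\pm(\Lambda W+W\Lambda)\le\|W\|\,t^{-1/2}(\Lambda^2+t)\le\frac\sigma2\,t^{-1/2}(G+t).
\]
This is Eq.~\eqref{eq:relative} at accuracy $\sigma/2$.

Repeat until the accuracy is at most $\tau$. Assign round $\sigma$ a fraction $\tau/(2\sigma)$ of the failure probability. The costs sum to $O(m^2\ell/\tau^2)$.
\end{proof}

\begin{proof}[Proof of (b)]
The space $\fg(L)$ has an orthogonal basis with HS norms $\Theta(1)$. The corresponding observables are the pair observables with labels in $L$, together with $n_a$ for isotropic $L$ or $2n_a-1$ for $L=\bar L$. Let $\mu$ be their vector of means and $M$ their matrix of symmetrized second moments. In this basis, the variance is $M-\mu\mu^T$.

Diagonalizing $X\in\fg(L)$ gives $\|\hat X\Psi\|\lesssim\sqrt\nu\,\|X\|_1\lesssim\sqrt{n\nu}\,\|X\|_\HS$. Hence $\|M\|\lesssim n\nu$ and $\|\mu\|\lesssim\sqrt n$. We measure $N=\Theta(n^4\ell/(\nu\xi^2))$ copies with random matchings.

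First consider the entries of $M$ that do not involve two disjoint pairs. There are $O(n^3)$ of them. By the anticommutation relations, each is a known constant plus a bounded combination of $O(1)$ expectations of $n_a$, $n_an_{a'}$, $B_\varphi$, and $n_aB_\varphi$. All labels lie in $L$, and in the last operator $a$ lies outside the pair. Each expectation has an unbiased estimator of magnitude $O(n)$ and second moment $O(n\nu)$. Bernstein's inequality gives error $O(\xi\nu/n^{3/2})$ for each. These entries therefore have total HS error $O(\xi\nu)$. Likewise, $\mu$ has error $O(\xi\nu/\sqrt n)$, so $\mu\mu^T$ has error $O(\xi\nu)$.

Let $M'$ consist of the remaining entries, which exist only for $n\ge4$. In the restriction of $M$ to pair observables, each row has $O(n)$ entries with overlapping pairs, and each is $O(\nu)$ by Cauchy--Schwarz. Thus $\|M'\|\lesssim n\nu$.

Let $y$ be the vector of pair outcomes from one copy, with zeros for unmeasured observables. Then
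\[
Z:=\varpi^{-1}\big(yy^T-\operatorname{diag}(yy^T)\big)
\]
is an unbiased estimator of $M'$. We have $\|y\|^2\le n$ and $\|\E\,yy^T\|\lesssim\nu/n+\varpi\|M'\|\lesssim\nu/n$. Therefore $\|Z\|\lesssim n^3$ and $\|\E Z^2\|\lesssim n^4\nu$. Fact~F4 gives error $O(\xi\nu)$ for $M'$, which proves the claim for the variance.

Finally, $M$ has dimension $O(n^2)$, so its HS error is $O(n\xi\nu)$. For isotropic $L$, each entry of the $2$-RDM is a bounded combination of $O(1)$ entries of $M$ and $\mu$. Each entry of $M$ is used $O(1)$ times, and each entry of $\mu$ is used $O(n)$ times. The HS error of the $2$-RDM, and hence its operator-norm error, is $O(n\xi\nu)$.
\end{proof}

\begin{proof}[Proof of (c)]
Choose independent uniform phases $\varphi_j\in\{0,\pi/2\}$. Measure $B_{\varphi_j}$ on the labels $a_j,a_j'$, with outcome $y_j$, and measure the occupations of all other modes. Output the observed value of $\Pi$ times $\prod_je^{-i\varphi_j}y_j$.

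The average of $e^{-i\varphi_j}B_{\varphi_j}$ over the two phases is $c_{a_j'}^\dagger c_{a_j}$, so this estimator is unbiased. Its modulus is at most one. It vanishes unless $y_1\ne0$, an event of probability $\Pr(n_{a_1}\ne n_{a_1'})$.
\end{proof}

\end{document}
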